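# MONOTONE CONCAVE RESOURCE ALLOCATION WITH DIMINISHING RETURNS IN A NEARLY OPTIMAL NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many separable allocation problems are needed to solve a non-separable one. The reward is a nondecreasing concave function of $n$ variables that vanishes at the origin and has diminishing returns. The feasible region is any compact, convex, down-closed set, such as one given by double layers of cost constraints. We give a deterministic method that attains $1-\varepsilon$ times the optimal value in $O(\varepsilon^{-1}\log(n/\varepsilon))$ rounds, each consisting of one batch of gradient evaluations and one separable problem. The reward need not be smooth, and the bound contains no Lipschitz constant or other numerical datum of the instance. The method uses $O(\varepsilon^{-3/2}\log^2(n/\varepsilon))$ evaluations in all, and $O(\varepsilon^{-1}\log^2(n/\varepsilon))$ for moving-target search with exponential detection. When $n$ is at least a suitable polynomial in $1/\varepsilon$, the number of rounds is optimal for this class of rewards within a factor $O(\log(\varepsilon^{-1}\log n))$, among randomized methods that evaluate $(\varepsilon^{-1}\log n)^{O(1)}$ feasible points.

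## 1. Introduction

This paper studies the computational cost of non-separability in resource allocation. Koopman[13] distributed search effort so as to detect a stationary target. On a discrete space his objective is separable, and such problems are solved by adjusting a Lagrange multiplier; see Ibaraki and Katoh[11]. Separability is lost when the target moves. Brown[6] and Washburn[20] dealt with this by solving a stationary problem at each time point, over and over.

Hohzaki and Iida[10] posed the problem for a general strictly concave reward, with a limit on the cost at each time and another on the total cost. Their gradient-completion method also solves a sequence of separable problems. They give no bound on the length of the sequence, and in their experiments the running time grows quickly with the number of time points. We ask whether a short sequence always suffices, whatever the horizon, the budgets and the detection rates may be.

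General convex programming does not answer this question. Its first-order bounds depend on Lipschitz or smoothness constants. Without smoothness, order $\varepsilon^{-2}$ gradients are needed in high dimension (Nemirovski and Yudin[17]), and parallel evaluation is of limited help (Nemirovski[16]). Aguirre and Ostrovskii[1] show that order $1/\varepsilon$ is needed even under smoothness relative to the entropy.

More is known when the problem is given by a matrix. Nesterov[18] and Sherman[19] obtain rates of order $1/\varepsilon$ that depend on a norm of the matrix; see also [5, 12]. For packing and covering linear programs, Luby and Nisan[14] removed this dependence. Their rate was improved in [2, 15], and Diakonikolas and Kornowski[8] recently reached order $1/\varepsilon$, up to logarithms, using products with the matrix and its transpose. For a black-box reward with diminishing returns, Ene, Nguyen and Vladu[9] use $O(\varepsilon^{-2})$ rounds, up to logarithms, under packing constraints. They do not assume concavity, and their guarantee is the fraction $1-1/e-\varepsilon$ of the optimum.

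We prove that $O(\varepsilon^{-1}\log(n/\varepsilon))$ separable problems give the fraction $1-\varepsilon$ for every nondecreasing concave reward with diminishing returns and $f(0)=0$, on every compact, convex, down-closed region. No representation of the reward is used. To our knowledge, the earlier rates of order $1/\varepsilon$ for reaching the optimum of a non-smooth reward all rely on such a representation. We also prove a nearly matching lower bound on the number of rounds, and show that diminishing returns cannot be dropped.

Section 2 formulates the problem. Section 3 derives two inequalities from diminishing returns. Section 4 presents the method and proves its rate. Section 5 gives the lower bounds, and Section 6 applies the method to the search problem.

## 2. Description and Formulation of the Problem

Inequalities between vectors are componentwise, and $s_+=\max\{s,0\}$. We consider

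$$f^*=\max_{x\in\Psi} f(x) \tag{1}$$

under the following assumptions.

- (AS1) The set $\Psi\subset\mathbf R^n_+$ is compact and convex and contains a positive vector. It is down-closed: $0\le y\le x\in\Psi$ implies $y\in\Psi$.
- (AS2) We have $f(0)=0$, and there is a map $g:\Psi\to\mathbf R^n_+$ such that
$$f(y)\le f(x)+g(x)\cdot(y-x),\qquad x,y\in\Psi. \tag{2}$$
- (AS3) Returns diminish: $x\le y$ implies $g(x)\ge g(y)$.

We call $g$ the gradient, although $f$ need not be differentiable. For a twice differentiable concave reward, (AS3) says that all second partial derivatives are non-positive. Compared with [10], we add monotonicity and (AS3), and we drop smoothness and strict concavity. A further assumption is used only where it is named.

- (AS4) For every $j$ and every direction $d\ge0$, the function $\sigma\mapsto g_j(x+\sigma d)$ is convex.

The main example of (AS1) is the doubly layered region of [10]. It has $K$ cells, $T$ time points and $n=KT$ variables:

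$$0\le x(i,t)\le m_{it},\qquad \sum_{i=1}^K c_{it}x(i,t)\le\Phi(t),\qquad \sum_{t=1}^T\sum_{i=1}^K c_{it}x(i,t)\le M. \tag{3}$$

All data are positive, and $m_{it}$ may be infinite.

An *evaluation* at $x\in\Psi$ returns $f(x)$ and $g(x)$. A *round* is a batch of evaluations whose points depend only on the answers of earlier rounds.

By (2) and $0\le g\le g(0)$, the function $f$ is concave, nondecreasing and Lipschitz continuous. Along a segment with direction $d$, its derivative is $g\cdot d$ almost everywhere. Putting $y=0$ in (2) gives

$$g(x)\cdot x\le f(x). \tag{4}$$

We shall also use the function

$$F(u,s)=s\,f(u/s),\qquad s>0,\ u/s\in\Psi .$$

It is non-negative, jointly concave, and nondecreasing in both $u$ and $s$.

## 3. Separable Bounds on the Reward

### 3.1 A lower bound from one line

The gradients on one increasing line give a separable lower bound on a whole box. For sums of functions of non-negative linear forms, a bound of this kind is De Pierro's convexity device[7].

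**Lemma 1** *Let $d\ge0$, and suppose that $w+\sigma d\in\Psi$ for all $\sigma$ in a compact interval $U$. Put $\gamma_j(\sigma)=g_j(w+\sigma d)$. For any $\tau,\tau_1,\dots,\tau_n\in U$, the point $y$ with $y_j=w_j+\tau_jd_j$ satisfies*

$$f(y)\ge f(w+\tau d)+\sum_j d_j\int_\tau^{\tau_j}\gamma_j(\sigma)\,d\sigma .$$

**Proof:** Let $\sigma_0=\min U$ and $v_j(\sigma)=w_j+\min\{\sigma,\tau_j\}d_j$. This path runs from $w+\sigma_0d$ to $y$, and $0\le v(\sigma)\le w+\sigma d$. By (AS3), almost everywhere,

$$\frac{d}{d\sigma}f(v(\sigma))=\sum_{j:\tau_j>\sigma}d_jg_j(v(\sigma))\ge\sum_{j:\tau_j>\sigma}d_j\gamma_j(\sigma).$$

Hence $f(y)-f(w+\sigma_0d)\ge\sum_jd_j\int_{\sigma_0}^{\tau_j}\gamma_j$. Now subtract the identity $f(w+\tau d)-f(w+\sigma_0d)=\sum_jd_j\int_{\sigma_0}^{\tau}\gamma_j$. **Q.E.D.**

### 3.2 A truncated upper bound

Let $x^*$ be optimal. The identity

$$f^*=\sum_jx_j^*\int_0^1g_j(\sigma x^*)\,d\sigma \tag{5}$$

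divides the optimal value among the variables in the manner of Aumann and Shapley[3]. The tangent bound (2) remains valid when the gradient is cut off at these marginal rewards.

**Lemma 2** *Let $y\in\Psi$, $q=g(y)$ and $I=f(y)-q\cdot y$. Then*

$$f^*\le I+\sum_jx^*_j\int_0^1\min\{q_j,\ g_j(\sigma x^*)\}\,d\sigma .$$

**Proof:** The set $\{\sigma\in[0,1]\mid g_j(\sigma x^*)>q_j\}$ is an initial interval. Let $\tau_j$ be its length, and put $v_j=\tau_jx^*_j$. Lemma 1 with $w=0$, $d=x^*$ and $\tau=1$ gives

$$f^*\le f(v)+\sum_jx_j^*\int_{\tau_j}^1g_j(\sigma x^*)\,d\sigma.$$

By (2), $f(v)\le I+\sum_jx_j^*\tau_jq_j$. **Q.E.D.**

## 4. Method for a Nearly Optimal Solution

### 4.1 Algorithm

We first fix the units. Rescale the variables so that $\max_\Psi x_j=1$ for each $j$. Then $x^\circ=(1/n,\dots,1/n)\in\Psi$ and $f(x^\circ)\ge f(x^*/n)\ge f^*/n$. If $f(x^\circ)=0$, there is nothing to do. Otherwise we divide $f$ by $f(x^\circ)$, so that

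$$f(x^\circ)=1\le f^*.$$

The method takes an integer $N\ge2$ and a positive multiple $G$ of 6. Put

$$\eta=\frac1{500},\qquad \beta=e^{2\eta},\qquad \kappa=\frac1{nN},\qquad B=n(N+R+4),$$

where $R$ is the least positive integer for which $\beta^{-R}B\le(\beta-1)\kappa$. Let $\ell$ be the least integer with $2^{\ell-1}/n\ge B$, and put $\zeta=1/(2n\ell B)$. The numbers $R$, $\ell$ and $\log(1/\zeta)$ are all $O(\log(nN))$.

**Copies.** Split each variable $j$ into copies $a=(j,l)$, $l=0,\dots,\ell-1$. Copy $a$ has the *level* $L_a=2^l/n<2B$. For a vector $z$ indexed by the copies, define

$$[z]_j=\sum_lz_{(j,l)},\qquad Z=\{z\ge0\mid [z]\in\Psi\},\qquad f(z)=f([z]),\qquad g_{(j,l)}(z)=g_j([z]).$$

Each assumption of Section 2 carries over from $\Psi$ to $Z$. We use the weighted relative entropy

$$D(z,z')=\frac1\eta\sum_aL_a\Big(z_a\log\frac{z_a}{z'_a}-z_a+z'_a\Big).$$

**Averages.** Divide $[-3/2,3/2]$ into $G$ equal intervals, and let $\theta$ be uniform on their midpoints. Independently, let $J\in\{4,\dots,R+4\}$ have weights proportional to $\beta^{-J}$. The symbol $E$ denotes the resulting finite average, which is computed exactly. We have $E\theta=0$, $E\theta_+=3/8$ and $EJ\le4+1/(\beta-1)\le254$. The values $\theta<-1$ have total weight $1/6$.

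**Algorithm TG (truncated gradients)**

- (TG1) Set $u_{-1,a}=1/(n\ell)$ and $z_{0,a}=\zeta$ for all $a$. Set $u_0=u_{-1}+z_0$, $h_0=0$ and $k=1$.
- (TG2) In one round, for all pairs $(\theta,J)$, evaluate
$$q_k=g\Big(\frac{u_{k-1}+(1+\theta)z_{k-1}}{k+J}\Big).$$
Put $\bar q_{k,a}=\min\{q_{k,a},L_a\}$, $b_k=E\bar q_k$ and $h_k=E[\theta\bar q_k]$.
- (TG3) With $r_k=b_k-h_k+h_{k-1}$, solve the separable problem
$$z_k=\arg\max_{z\in Z}\ \{r_k\cdot z-D(z,z_{k-1})\}. \tag{6}$$
Set $u_k=u_{k-1}+z_k$.
- (TG4) If $k<N$, increase $k$ by one and return to (TG2). Otherwise output $\hat x=[u_N]/(N+2)$.

Step (6) is a mirror step[17] whose entropy is weighted by the range of each coordinate, as in multi-scale online learning. Averaging over $\theta$ smooths the reward along the latest step, and $h_k$ corrects for the change of that direction. These two devices play, for a black box, the part of Sherman's joint regularizer[19].

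Gradients were truncated for linear programs in [2]. Here they are truncated at all levels at once. Lemma 2 shows that the truncation loses nothing. We shall see that the part cut off pays for its own errors, because the average over $J$ keeps it from rising quickly.

**Theorem 1** *Assume (AS1)–(AS3). Put $\chi=0$ if (AS4) holds and $\chi=1$ otherwise. Algorithm TG evaluates only feasible points, $\hat x\in\Psi$, and*

$$f(\hat x)\ge\Big(1-\frac{1500\log(1/\zeta)+765}{N}-\frac{4\chi}{G^2}\Big)f^*. \tag{7}$$

*Consequently, for $0<\varepsilon\le1/2$, the value $(1-\varepsilon)f^*$ is attained with $O(\varepsilon^{-1}\log(n/\varepsilon))$ rounds and separable problems. The number of evaluations is $O(\varepsilon^{-3/2}\log^2(n/\varepsilon))$ in general, and $O(\varepsilon^{-1}\log^2(n/\varepsilon))$ under (AS4).*

### 4.2 Validity of the algorithm

For the analysis, define one more vector $z_{N+1}$ by (6) with $r_{N+1}=h_N$. Write

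$$\Delta_k=z_k-z_{k-1},\qquad D_k=D(z_k,z_{k-1}),\qquad d_{k,a}=|\Delta_{k,a}|+|\Delta_{k+1,a}|.$$

Let $I_k=f(y)-q_k\cdot y$, where $y$ is the point at which $q_k$ is evaluated. The quantities $q_k$, $\bar q_k$ and $I_k$ depend on $(\theta,J)$, while $z_k$ and $u_k$ do not.

**Lemma 3** (i) *For $1\le k\le N+1$, we have $0<z_k\le\beta z_{k-1}$ and*

$$r_k\cdot(z-z_k)\le D(z,z_{k-1})-D(z,z_k)-D_k,\qquad z\in Z. \tag{8}$$

(ii) *For $1\le k\le N$ and $-1\le\sigma\le3$, the point $(u_{k-1}+\sigma z_{k-1})/(k+J)$ lies in $Z$. For $0\le k\le N$, so does $(u_k+\theta z_{k+1})/(k+J)$.*

(iii) *If $u\ge u_{-1}$, $1\le s\le N+R+4$ and $u/s\in Z$, then $g_a(u/s)\le B$ for all $a$.*

**Proof:** (i) The objective of (6) has infinite slope at $z_a=0$, so $z_k>0$. Since $|h_{k,a}|\le3L_a/8$, we have $r_{k,a}\le2L_a$. The objective therefore decreases in $z_a$ beyond $\beta z_{k-1,a}$. As $Z$ is down-closed, $z_k\le\beta z_{k-1}$. Inequality (8) is the first-order optimality condition of (6), rearranged.

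(ii) The vector $u_k$ is a sum of $k+2$ members of $Z$, and $J\ge4$. It thus suffices to check that the numerators are non-negative. The first is at least $u_{k-2}$. The second is at least $u_{k-1}-(1.5\beta-1)z_k$. This is at least $u_{k-2}$ for $k\ge1$, and at least $u_{-1}-z_0\ge0$ for $k=0$.

(iii) By (AS3) and (4), $g_{(j,l)}(u/s)\le g_j(x^\circ/s)\le ns\,f(x^\circ/s)\le ns\le B$. **Q.E.D.**

Define the credit of step $k$ by

$$C_k=EI_k+b_k\cdot z_k+h_k\cdot\Delta_{k+1}.$$

We first show that the total credit is close to $Nf^*$.

**Lemma 4** *We have*

$$\sum_{k=1}^NC_k\ge Nf^*-500\big(3f^*\log(1/\zeta)+1\big)+\sum_{k=1}^{N+1}D_k .$$

**Proof:** For $\sigma\in[0,1]$, let $l_j(\sigma)$ be the least $l\ge0$ with $2^l/n\ge\min\{g_j(\sigma x^*),B\}$. Let $z^*_{(j,l)}$ be $x_j^*$ times the length of $\{\sigma\mid l_j(\sigma)=l\}$. Then $[z^*]=x^*$, and (5) gives

$$\sum_aL_az_a^*\le\sum_jx_j^*\int_0^1\Big(2g_j(\sigma x^*)+\frac1n\Big)d\sigma\le3f^*.$$

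Since $z^*_a\le1$ and $\sum_aL_a\zeta\le1$, it follows that $D(z^*,z_0)\le500(3f^*\log(1/\zeta)+1)$.

By Lemma 3 (iii), $q_{k,a}\le B$. Lemma 2 therefore gives $f^*\le I_k+\bar q_k\cdot z^*$ for every $(\theta,J)$. Hence $f^*\le EI_k+b_k\cdot z^*$. Finally,

$$\sum_{k=1}^{N+1}r_k=\sum_{k=1}^Nb_k,\qquad \sum_{k=1}^{N+1}r_k\cdot z_k=\sum_{k=1}^N(b_k\cdot z_k+h_k\cdot\Delta_{k+1}).$$

Summing (8) with $z=z^*$ over $k=1,\dots,N+1$ proves the lemma. **Q.E.D.**

Next we compare the credit with the growth of the smoothed reward

$$S_k=E\,F(u_k+\theta z_{k+1},\,k+J),\qquad 0\le k\le N.$$

The comparison involves

$$X_{k,a}=E\Big(g_a\Big(\frac{u_{k-1}}{k+J}\Big)-L_a\Big)_+,\qquad \Gamma_{k,a}=E\Big(g_a\Big(\frac{u_{k-2}}{k+J}\Big)-L_a\Big)_+,$$

$$W_k=E\ z_{k-1}\cdot g\Big(\frac{u_{k-1}-\frac34z_{k-1}}{k+J}\Big).$$

Here $X_k$ is defined for $0\le k\le N$, and $\Gamma_k$ and $W_k$ for $1\le k\le N$.

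**Lemma 5** *For $1\le k\le N$,*

$$S_k-S_{k-1}\ge C_k-36\sum_a\frac{L_ad_{k,a}^2}{z_{k-1,a}}-\sum_a\Big(\frac92\Gamma_{k,a}d_{k,a}-\frac16X_{k,a}z_{k,a}\Big)-\frac{\chi W_k}{G^2}.$$

**Proof:** Fix $(\theta,J)$, and put $s=k+J$ and $\tau=1+\theta\in[-1/2,5/2]$. The function

$$\gamma_a(\sigma)=g_a\big((u_{k-1}+\sigma z_{k-1})/s\big)$$

is non-negative and nonincreasing on $[-1,3]$, and $q_{k,a}=\gamma_a(\tau)$. By (2), the linear function $\Lambda(u,s')=q_k\cdot u+I_ks'$ is at least $F(u,s')$. Equality holds at $(u_{k-1}+\tau z_{k-1},s)$.

Component $a$ of $u_k+\theta z_{k+1}$ equals $u_{k-1,a}+\tau_az_{k-1,a}$, where

$$\tau_a=\frac{z_{k,a}}{z_{k-1,a}}\Big(1+\theta\,\frac{z_{k+1,a}}{z_{k,a}}\Big).$$

Both ratios lie in $(0,\beta]$, so $\tau_a\in[-3/4,3]$. Moreover,

$$z_{k-1,a}|\tau_a-\tau|=|(1+\theta)\Delta_{k,a}+\theta\Delta_{k+1,a}|\le3d_{k,a}. \tag{9}$$

Put $e_a=3d_{k,a}|\gamma_a(\tau)-\gamma_a(\tau_a)|$. Lemma 1, the monotonicity of $\gamma_a$ and (9) give

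$$\begin{aligned}F(u_k+\theta z_{k+1},s)&\ge\Lambda(u_k+\theta z_{k+1},s)-\sum_ae_a\\&=\Lambda(u_{k-1}+\theta z_k,s-1)+I_k+q_k\cdot z_k+\theta q_k\cdot\Delta_{k+1}-\sum_ae_a .\end{aligned}$$

Using $\Lambda\ge F$ and averaging, we obtain

$$S_k-S_{k-1}\ge EI_k+Eq_k\cdot z_k+E[\theta q_k]\cdot\Delta_{k+1}-\sum_aEe_a. \tag{10}$$

We have $q_{k,a}-\bar q_{k,a}=(\gamma_a(\tau)-L_a)_+$. Now $\gamma_a(\tau)\ge\gamma_a(0)$ when $\theta<-1$, and $\gamma_a(\tau)\le\gamma_a(-1)$ always. Therefore

$$Eq_{k,a}\ge b_{k,a}+\tfrac16X_{k,a},\qquad |E[\theta q_{k,a}]-h_{k,a}|\le\tfrac32\Gamma_{k,a}. \tag{11}$$

It remains to bound $Ee_a$. Fix $J$ and $a$, and write $\gamma,L,d,z$ for $\gamma_a,L_a,d_{k,a},z_{k-1,a}$. We claim that the average over $\theta$ satisfies

$$E_\theta e_a\le3d\,(\gamma(-1)-L)_++\frac{36Ld^2}{z}+\frac{\chi z\,\gamma(-3/4)}{G^2}. \tag{12}$$

*The general case.* Split $\gamma$ into $(\gamma-L)_+$ and $\bar\gamma=\min\{\gamma,L\}$. The first part varies by at most $(\gamma(-1)-L)_+$, which gives the first term of (12).

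On $[-3/4,3]$, the function $\bar\gamma$ takes values in $[0,A]$, where $A=\min\{L,\gamma(-3/4)\}$. For $0<v<A$, let $\sigma_v$ be the right end of the interval $\{\sigma\mid\bar\gamma(\sigma)>v\}$. If exactly one of $\bar\gamma(\tau)$ and $\bar\gamma(\tau_a)$ exceeds $v$, then $|\tau-\sigma_v|\le3d/z$ by (9). The values of $\tau$ are spaced $3/G$ apart, so this happens for at most a fraction $2d/z+1/G$ of them. Integration over $v$ gives

$$3d\,E_\theta|\bar\gamma(\tau)-\bar\gamma(\tau_a)|\le A\Big(\frac{6d^2}z+\frac{3d}G\Big)\le A\Big(\frac{9d^2}z+\frac z{G^2}\Big).$$

This proves (12) with $\chi=1$.

*The case of (AS4).* By convexity, $\gamma$ is Lipschitz on $[-3/4,3]$ with constant $4(\gamma(-1)-\gamma(-3/4))\le4\gamma(-1)$. With (9), this gives

$$|\gamma(\tau)-\gamma(\tau_a)|\le\min\{1,12d/z\}\,\gamma(-1)\le(\gamma(-1)-L)_++12Ld/z .$$

This proves (12) with $\chi=0$.

Average (12) over $J$, and substitute the result and (11) into (10). Since $|\Delta_{k+1,a}|\le d_{k,a}$, the lemma follows. **Q.E.D.**

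Lemma 5 contains three error terms. The second is the delicate one. It is only of first order in $d_{k,a}$, and $z_{k,a}$ may fall by an arbitrarily large factor in one step.

**Lemma 6** *We have*

(i) $\displaystyle 36\sum_{k=1}^N\sum_aL_ad_{k,a}^2/z_{k-1,a}\le\sum_{k=1}^{N+1}D_k$,

(ii) $\displaystyle\sum_{k=1}^N\sum_a\Big(\frac92\Gamma_{k,a}d_{k,a}-\frac16X_{k,a}z_{k,a}\Big)\le11$,

(iii) $\displaystyle\sum_{k=1}^NW_k\le4(N+EJ)f^*$.

**Proof:** In (i) and (ii) we fix a copy $a$ and omit its index.

(i) Since $z_k\le\beta z_{k-1}$,

$$\frac{d_k^2}{z_{k-1}}\le\frac{2\Delta_k^2}{z_{k-1}}+\frac{2\beta\Delta_{k+1}^2}{z_k}.$$

For $0<v\le\beta$, we have $v\log v-v+1\ge(v-1)^2/(2\beta)$. The copy therefore contributes at least $L\Delta_k^2/(2\beta\eta z_{k-1})$ to $D_k$. The assertion follows from $36(2+2\beta)\cdot2\beta\eta<1$.

(ii) By (AS3), $X_k\le\Gamma_k$. The quantities $\Gamma_k$ and $X_{k-1}$ average the same function $s\mapsto(g_a(u_{k-2}/s)-L)_+$, at $s=k+J$ and at $s=k-1+J$ respectively. By Lemma 3 (iii), this function is at most $B$. Each value of $J$ except the last has $\beta$ times the weight of the next value, and the last has weight at most $\beta^{-R}$. Hence

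$$\Gamma_k\le\beta X_{k-1}+\beta^{-R}B\le\beta X_{k-1}+(\beta-1)\kappa .$$

With $Y_k=X_k+\kappa$, this yields

$$\Gamma_k\le\beta Y_{k-1},\qquad Y_k\le\beta Y_{k-1}. \tag{13}$$

From $|\Delta|=2\Delta_+-\Delta$ and Lemma 3 (i), we also have

$$d_k\le(2\beta^2-1)z_{k-1}-z_{k+1}.$$

Put $\mu_k=Y_kz_k$. By (13), $Y_{k-1}z_{k+1}\ge\beta^{-2}\mu_{k+1}$ for $1\le k<N$. Also $\mu_1\le\beta^2\mu_0$. Thus

$$\begin{aligned}\sum_{k=1}^NY_{k-1}d_k&\le(2\beta^2-1)\sum_{k=0}^{N-1}\mu_k-\beta^{-2}\sum_{k=2}^N\mu_k\\&\le(2\beta^2-1)(1+\beta^2)\mu_0+(2\beta^2-1-\beta^{-2})\sum_{k=2}^N\mu_k .\end{aligned}$$

The last two coefficients are less than $2.05$ and $0.025$. Multiplying by $9\beta/2$ and using (13), we obtain

$$\frac92\sum_{k=1}^N\Gamma_kd_k\le10\mu_0+\frac16\sum_{k=1}^N(X_k+\kappa)z_k .$$

Now sum over the copies. We have $\sum_a\mu_{0,a}\le n\ell(B+1)\zeta\le1$. Since $\sum_az_{k,a}\le n$, we also have $\kappa\sum_{k=1}^N\sum_az_{k,a}\le1$. This proves (ii).

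(iii) Fix $J$ and use the functions $\gamma_a$ of Lemma 5. Since $F$ is nondecreasing in its second argument,

$$\frac14\sum_az_{k-1,a}\gamma_a(-3/4)\le\sum_az_{k-1,a}\int_{-1}^0\gamma_a(\sigma)\,d\sigma\le F(u_{k-1},k+J)-F(u_{k-2},k-1+J).$$

The sum over $k$ is at most $F(u_{N-1},N+J)\le(N+J)f^*$. Now average over $J$. **Q.E.D.**

**Proof of Theorem 1:** The evaluated points are feasible by Lemma 3 (ii), and $\hat x$ is an average of $N+2$ feasible points. Sum Lemma 5 over $k$, and use $S_0\ge0$ and Lemmas 4 and 6. The terms $D_k$ cancel, leaving

$$S_N\ge Nf^*-1500f^*\log(1/\zeta)-511-\frac{4\chi(N+EJ)f^*}{G^2}.$$

On the other hand, the concavity of $F$ and $E\theta=0$ give

$$S_N\le F(u_N,N+EJ)\le(N+EJ)f(\hat x).$$

Since $f^*\ge1$ and $EJ\le254$, inequality (7) follows.

For the last assertions, take $N$ to be a sufficiently large multiple of $\varepsilon^{-1}\log(n/\varepsilon)$. Take $G=6\lceil\varepsilon^{-1/2}\rceil$ in general and $G=6$ under (AS4). Counting the normalization, there are $N+1$ rounds and $NG(R+1)+1$ evaluations. **Q.E.D.**

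### 4.3 Computation of the multipliers

For the doubly layered region (3), problem (6) is solved by the multiplier procedure of [10, Section 4.1]. We count arithmetic operations, comparisons and exponentials of real numbers at unit cost.

**Lemma 7** *For the region (3), each step (TG3) can be carried out in $O(n\log^2(nN))$ operations, so accurately that (7) holds with 766 in place of 765.*

**Proof:** The rescaled region still has the form (3). It contains the unit vectors, so $c_{it}\le\min\{\Phi(t),M\}$. At a price $p\ge0$, give copy $a$ the amount

$$z_{k-1,a}\exp\big(\eta(r_{k,a}-p)/L_a\big).$$

Let $\delta_{it}(p)$ be the total over the copies of $(i,t)$. Find successively the least non-negative numbers $\pi_{it}$, $\xi_t$ and $\lambda$ such that

$$\delta_{it}(\pi_{it})\le m_{it},\qquad V_t(\xi_t)\le\Phi(t),\qquad\sum_tV_t(\max\{\lambda,\xi_t\})\le M,$$

where $V_t(y)=\sum_ic_{it}\delta_{it}(\max\{\pi_{it},c_{it}y\})$. Put $\nu_t=(\xi_t-\lambda)_+$ and $p_{it}=\max\{\pi_{it},c_{it}(\lambda+\nu_t)\}$. The amounts at the prices $p_{it}$ satisfy the Kuhn–Tucker conditions of (6). The multipliers are $\lambda$, $\nu_t$ and $p_{it}-c_{it}(\lambda+\nu_t)$.

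In the computation, take zero whenever zero satisfies the inequality concerned. Otherwise use bisection and keep the upper end. The resulting $z_k$ is feasible and satisfies $0<z_k\le\beta z_{k-1}$. Inequality (8) holds with the extra term $p\cdot([z]-[z_k])$ on its right side. This term is at most the sum, over the constraints, of multiplier times slack.

We have $\delta_{it}(p)\le\beta e^{-\eta p/(2B)}\le2\beta B/(\eta p)$ and $|\delta'_{it}(p)|\le n$. Hence $\pi_{it}$, $\xi_t\Phi(t)$ and $\lambda M$ lie in $[0,2\beta nB/\eta]$. As functions of these three variables respectively, $\delta_{it}$, $V_t/\Phi(t)$ and $\sum_tV_t/M$ have Lipschitz constants at most $n^2$. Thus $O(\log(nN))$ bisection steps per layer make the extra term at most $1/(N+1)$. Each such step costs $O(n\ell)$ operations for the whole layer. The total loss in Lemma 4 is at most $1\le f^*$. **Q.E.D.**

## 5. Lower Bounds on the Number of Rounds

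We hide a chain that can be uncovered only one link per round, as in Nemirovski[16]. The nested hidden sets resemble those of Balkanski and Singer[4]. The point of the construction is that the links keep both concavity and diminishing returns.

**Theorem 2** *Let $T,m,Q$ be positive integers, $H=Tm$, $w=12H^2(Q+1)$ and $K\ge w^m$. Let $\Psi$ be the region (3) with $c_{it}=\Phi(t)=1$, $m_{it}=\infty$ and $M=T$. Consider a randomized algorithm that makes at most $Q$ evaluations at feasible points in at most $H-1$ rounds, and outputs $\hat x\in\Psi$.*

(i) *There is an infinitely differentiable reward satisfying (AS2) and (AS3) for which $f(\hat x)\le\big(1-\frac1{2T+2}\big)f^*$ with probability at least $2/3$.*

(ii) *There is a reward satisfying (AS2) for which $f(\hat x)\le f^*/2$ with probability at least $2/3$.*

**Proof:** Label $w^m$ of the cells by the words of length $m$ over an alphabet of $w$ letters. For each time, choose a hidden word independently and uniformly. Give the $l$-th letter of the word for time $t$ the number $s=(t-1)m+l$. Let $y_s$ be the amount placed at time $t$ on cells whose labels agree with that word in the first $l$ letters. Put $v_t=\sum_ix(i,t)$ and $\delta=1/(4H)$.

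(i) Take an infinitely differentiable convex function $\psi$ with $0\le\psi'\le1$, such that $\psi(\sigma)=0$ for $\sigma\le\delta$ and $\psi(\sigma)\ge\sigma-2\delta$ everywhere. For $s=(t-1)m+l\ge2$, define

$$A_s=\begin{cases}y_{s-1}-y_s,&l\ge2,\\ y_{s-1}+(v_t-y_s)-1,&l=1,\end{cases}$$

and put

$$f(x)=\sum_{t=1}^Tv_t+y_1-\sum_{s=2}^H\psi(A_s).$$

Each variable occurs in at most one $A_s$, and there with coefficient $+1$. Hence (AS2) and (AS3) hold. Placing one unit on the hidden cell at every time gives $f=T+1$. Since $\sum_sA_s=y_1-y_H+\sum_{t\ge2}(v_t-1)$, every feasible $x$ satisfies

$$f(x)\le T+y_H+2\delta(H-1).$$

Thus $f(x)\le T+1/2$ whenever $y_H\le\delta$.

Let $f_r$ be $f$ with the terms $s>r$ deleted. It depends only on the first $r$ hidden letters. On $\Psi$ we have $A_s\le y_{s-1}$. So $f$ and $f_r$ have the same value and gradient at every feasible point where

$$y_s\le\delta\quad\text{for all } s\ge r. \tag{14}$$

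Consider an auxiliary run in which round $r$ is answered by $f_r$, and regard the output as a point of round $H$. The points of round $r$ depend only on the first $r-1$ letters and on the random choices of the algorithm. Fix such a point and $s\ge r$, and condition on those choices and on the letters before $s$. The $w$ possible values of letter $s$ select disjoint sets of cells at a single time. Hence $y_s>\delta$ has probability at most $1/(w\delta)$.

The expected number of violations of (14) in the whole run is therefore at most $(Q+1)H/(w\delta)=1/3$. If there is none, the auxiliary run coincides with the true run, and its output has $y_H\le\delta$. This event has probability at least $2/3$ for some fixed choice of the hidden words.

(ii) Take $f(x)=\min_s\{y_s+2(s-1)\delta\}$, and let $g$ be the gradient of the first minimizing term. Then (AS2) holds and $f^*=1$. Let $f_r$ be the minimum over $s\le r$. Under (14), $f$ and $f_r$ give the same answer. If $y_H\le\delta$, then $f(x)\le(2H-1)\delta<1/2$. The argument of (i) now applies unchanged. **Q.E.D.**

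**Corollary 1** *Fix $c>0$. Let $\varepsilon\le1/8$, $T=\lfloor1/(4\varepsilon)\rfloor$ and $n=KT$, where $K$ is at least a sufficiently large polynomial in $1/\varepsilon$, depending on $c$. Suppose that an algorithm makes at most $(\varepsilon^{-1}\log n)^c$ evaluations at feasible points of the region of Theorem 2. If it attains $(1-\varepsilon)f^*$ with probability more than $1/3$ for every reward satisfying (AS2) and (AS3), then it needs*

$$\Omega\Big(\frac{\log n}{\varepsilon\,\log(\varepsilon^{-1}\log n)}\Big)$$

*rounds in the worst case.*

**Proof:** Put $Q=\lceil(\varepsilon^{-1}\log n)^c\rceil$, $w_0=12(T\log_2K)^2(Q+1)$ and $m=\lfloor\log K/\log w_0\rfloor$. The condition on $K$ ensures that $m\ge1$ and $\log n\le2\log K$. Also $w^m\le w_0^m\le K$, $\log w_0=O(\log(\varepsilon^{-1}\log n))$ and $1/(2T+2)>\varepsilon$. By Theorem 2 (i), at least $Tm$ rounds are needed. **Q.E.D.**

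In this range of $n$, Algorithm TG uses $O(\varepsilon^{-1}\log n)$ rounds. The two bounds thus differ by a factor $O(\log(\varepsilon^{-1}\log n))$. Theorem 2 (ii) with $m=1$, $Q=T-1$ and $K=12T^3$ shows that, without (AS3), even exceeding half of the optimum takes $\Omega(n^{1/4})$ evaluations.

## 6. Examples

### 6.1 Search for a moving target

In the search model of [6, 10], a target follows a path $\omega\in\Omega$ with probability $\pi(\omega)$, and cell $i$ has detection rate $\alpha_i>0$. The detection probability is

$$P(x)=1-\sum_{\omega\in\Omega}\pi(\omega)\exp\Big(-\sum_{t=1}^T\alpha_{\omega(t)}x(\omega(t),t)\Big).$$

It is concave and vanishes at the origin. Each partial derivative is a non-negative combination of the exponentials in this formula. Therefore (AS2)–(AS4) hold.

Let $\mathcal S=T(K+|\Omega|)$ if the paths are listed. If the target is a Markov chain, let $\mathcal S$ be $KT$ plus the number of non-zero transition probabilities over all times. One evaluation takes $O(\mathcal S)$ operations, by direct summation in the first case and by the forward and backward recursions of [6] in the second. Theorem 1 and Lemma 7 give the following.

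**Corollary 2** *Under the constraints (3), a search plan whose detection probability is at least $1-\varepsilon$ times the maximum can be computed deterministically in $O(\mathcal S\,\varepsilon^{-1}\log^3(KT/\varepsilon))$ real operations. The bound does not depend on the detection rates, the probabilities, the unit costs or the limits.*

The rewards of Theorem 2 are not of this exponential form, so we do not claim that the factor $1/\varepsilon$ is necessary for the search problem itself.

### 6.2 Other rewards

Let $f(x)=\sum_s\psi_s(a_s\cdot x)$, where $a_s\ge0$ and each $\psi_s$ is concave and nondecreasing, with $\psi_s(0)=0$ and finite slope at $0$. Right derivatives give a map $g$ satisfying (AS2) and (AS3). This covers non-smooth rewards such as weighted coverage, where $\psi_s$ is a multiple of $\min\{1,\cdot\}$.

Let $f(x)=\log\det(A_0+\sum_jx_jA_j)$, where $A_0$ is the identity matrix and the $A_j$ are positive semidefinite. This reward satisfies (AS2)–(AS4), because matrix inversion is order-reversing and convex.

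## 7. Conclusions

For nondecreasing concave rewards with diminishing returns, a non-separable allocation problem reduces to $O(\varepsilon^{-1}\log(n/\varepsilon))$ separable ones. The reduction holds for double layers of constraints and for every other compact, convex, down-closed region. Its number of rounds is nearly optimal in the sense of Corollary 1.

We have not tuned the constants, which are large, and we report no numerical experiments. The total number of evaluations remains open for rewards without (AS4). Up to logarithmic factors it lies between $\varepsilon^{-1}$ and $\varepsilon^{-3/2}$, compared with $\varepsilon^{-2}$ for general Lipschitz concave functions.

## References

[1] J.M. Aguirre and D.M. Ostrovskii: Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476 (2026).

[2] Z. Allen-Zhu and L. Orecchia: Using optimization to break the epsilon barrier: A faster and simpler width-independent algorithm for solving positive linear programs in parallel. *Proceedings of SODA* (2015).

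[3] R.J. Aumann and L.S. Shapley: *Values of Non-Atomic Games* (Princeton University Press, Princeton, 1974).

[4] E. Balkanski and Y. Singer: The adaptive complexity of maximizing a submodular function. *Proceedings of STOC* (2018).

[5] D. Boob, S. Sawlani and D. Wang: Faster width-dependent algorithm for mixed packing and covering LPs. arXiv:1909.12387 (2019).

[6] S.S. Brown: Optimal search for a moving target in discrete time and space. *Operations Research*, **28**(1980) 1275–1289.

[7] A.R. De Pierro: On the relation between the ISRA and the EM algorithm for positron emission tomography. *IEEE Transactions on Medical Imaging*, **12**(1993) 328–333.

[8] J. Diakonikolas and G. Kornowski: Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805 (2026).

[9] A. Ene, H.L. Nguyen and A. Vladu: Submodular maximization with matroid and packing constraints in parallel. arXiv:1808.09987 (2018).

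[10] R. Hohzaki and K. Iida: A concave maximization problem with double layers of constraints on the total amount of resources. *Journal of the Operations Research Society of Japan*, **43**(2000).

[11] T. Ibaraki and N. Katoh: *Resource Allocation Problems: Algorithmic Approaches* (MIT Press, 1988).

[12] A. Jambulapati and K. Tian: Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627 (2023).

[13] B.O. Koopman: The theory of search III: The optimum distribution of searching effort. *Operations Research*, **5**(1957) 613–626.

[14] M. Luby and N. Nisan: A parallel approximation algorithm for positive linear programming. *Proceedings of STOC* (1993) 448–457.

[15] M.W. Mahoney, S. Rao, D. Wang and P. Zhang: Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. *Proceedings of ICALP* (2016) 52:1–52:14.

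[16] A. Nemirovski: On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, **10**(1994) 451–463.

[17] A. Nemirovski and D. Yudin: *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

[18] Y. Nesterov: Smooth minimization of non-smooth functions. *Mathematical Programming*, **103**(2005) 127–152.

[19] J. Sherman: Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *Proceedings of STOC* (2017) 452–460.

[20] A.R. Washburn: Search for a moving target: The FAB algorithm. *Operations Research*, **31**(1983) 739–751.
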